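# Treating Regional Averages as Points: Smoothness Thresholds for Infill GLS on Irregular Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies generalized least squares (GLS) when the data are regional averages and the working covariance is the correct Matérn kernel evaluated at one point per region. The error in this approximation vanishes uniformly as the regions shrink, yet on an irregular map it can destroy both coverage and consistency. We find the exact order of the estimation error and of the $t$-statistic. For smooth surfaces, the estimator converges to a regression of gradients or curvatures, weighted by the irregularity of the map. We also find the best rate available to GLS without knowledge of the within-region distributions, and a valid interval that comes arbitrarily close to it.

## 1 Introduction

County data are averages over polygons, but their covariance matrices are commonly built from one point per county. Engh (2026) develops infill theory for GLS with regional averages, where a working matrix can be obtained by integrating a kernel over pairs of regions. His simulation instead evaluates a Matérn kernel at one interior point of each region, both to generate the data and to fit them. This leaves a question between the theory and the simulation: what happens when the data are averages and the working matrix treats them as points?

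Suppose that treatment and error both have Matérn smoothness $\nu$ in dimension $d$, and that neighboring regions differ in shape. Put $r=2$ if the points are centroids and $r=1$ otherwise. With $N$ regions, the integrated kernel gives a root-$N$ estimator and a valid interval for every $\nu$. With the point kernel, we show that **coverage tends to zero once $\nu\ge r-d/4$, and the estimator is inconsistent once $\nu>r$**. Neither failure requires confounding. Beyond the first threshold, no nonrandom weighting matrix that ignores the distribution within regions can guarantee the root-$N$ rate.

*Why does a vanishing approximation error matter?* For a region $R$ of width about $h$ with representative point $p_R$, the average of a smooth function is

$$f_R=f(p_R)+h^r a_R'D^rf(p_R)+O(h^{r+1}).\tag{1}$$

Here $D^rf$ is the gradient or the vectorized Hessian, and $a_R$ describes the shape of $R$. If $a_R$ jumps between neighbors, the second term looks like fine-scale variation, which GLS weights most heavily. That term is driven by the *large-scale* behavior of $f$. An irregular map therefore returns to the regression the variation that GLS was meant to discount.

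*Related literature.* Change of support is reviewed by Gotway and Young (2002), and Villejo et al. (2026) compare centroid models with aggregated models by simulation. Cressie and Kornak (2003) and Cervone and Pillai (2015) study the related effect of location errors on kriging.

For infill regression, Gilbert, Ogburn, and Datta (2025) and Bolin and Wallin (2024) give consistency results for GLS. Datta and Stein (2025) show that the slope is estimable when treatment is less than $d/2$ orders smoother than the error, and that GLS can fail with a working kernel that is too rough. Huang (2026) determines the admissible working smoothness for spectral observations. The failure found here occurs with equal smoothness and exactly the right kernel, so it lies inside the range those results identify as safe.

The numbers $r-d/4$ and $r$ are familiar thresholds for quadratic variations of order-$r$ increments (Guyon and León 1989; Chan and Wood 2000). There the statistician chooses the increments, whereas here the map imposes them. The construction in Proposition 3 adapts the commutator argument behind the H-measures of Tartar (1990). The use of leading eigenvectors of a benchmark covariance in Proposition 4 is in the spirit of Müller and Watson (2022).

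## 2 Regional averages, representative points, and assumptions

### 2.1 Model and maps

Let $T\subset\mathbb R^d$ be compact, with nonempty interior and boundary of Lebesgue measure zero. The model is

$$Y(z)=\beta X(z)+W(z)'\gamma+\varepsilon(z),$$

with $q\ge0$ nonrandom square-integrable controls. A *map* consists of a nonrandom Borel partition $\mathcal P_n$ of $T$ into $N=N_n$ regions, a probability measure $\mu$, and a point $p_R$ for each region. Write $f_R=\mu(R)^{-1}\int_Rf\,d\mu$ and $f_n=(f_R)_{R\in\mathcal P_n}$. The data are $Y_n,X_n,W_n$. The measure may depend on $n$, although only Proposition 4(a) needs that freedom.

**Regularity condition 2.1** (Regions of comparable size). We have $N\to\infty$, and $W_n$ has rank $q$ for large $n$. With $h=N^{-1/d}$ and a fixed $\Lambda$, the density of $\mu$ on $T$ lies in $[1/\Lambda,\Lambda]$, and

$$B(p_R,h/\Lambda)\subset R\subset B(p_R,\Lambda h)\qquad\text{for all }R\in\mathcal P_n.\qquad\triangle$$

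Set $r=2$ if every $p_R$ is the $\mu$-centroid of its region, and $r=1$ otherwise. The shape vector in (1) is

$$a_R=\frac{1}{r!\,h^r\mu(R)}\int_R(z-p_R)^{\otimes r}\,d\mu(z)\in\mathbb R^{d^r}.$$

It records the centroid's offset from $p_R$ when $r=1$, and the region's second moments when $r=2$. Call $R$ and $S$ neighbors if $|p_R-p_S|\le2\Lambda h$, and define

$$\operatorname{osc}(v)^2=\frac1N\sum_{R,S\text{ neighbors}}|v_R-v_S|^2.$$

**Assumption 2.2** (Neighboring regions differ in shape). $\liminf_n\operatorname{osc}(a)>0$. △

It is enough that a fixed fraction of neighboring pairs differ by a fixed amount. No periodicity or random model for the map is needed.

### 2.2 The surfaces and the working matrix

A Matérn covariance of smoothness $\nu>0$ has spectral density proportional to $(b^2+|\omega|^2)^{-\nu-d/2}$ for some $b>0$.

**Assumption 2.3** (Matérn surfaces with smooth confounding). The treatment $X$ is a centered Gaussian Matérn field of smoothness $\nu_X$. The error is $\varepsilon=m+u$. The field $u$ is centered Gaussian, independent of $X$, with covariance $\sigma^2\kappa$, where $\kappa$ is Matérn of smoothness $\nu$. The conditional mean $m$ is a measurable function of $X$ with values in the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$. △

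This permits endogeneity in levels. It implies Engh's Assumptions 2.5 and 2.6 for the integrated kernel. We instead use

$$(K_n)_{RS}=\kappa(p_R-p_S),$$

while the true conditional covariance is $\Sigma_n=\operatorname{Cov}(u_n)$. The entries of $\Sigma_n-\sigma^2K_n$ tend to zero uniformly. The results depend on two exponents:

$$\alpha=1+\frac{2(\nu-r)}d,\qquad \alpha_X=1+\frac{2(\nu_X-r)}d.$$

## 3 Point-based GLS, results, and discussion

### 3.1 The estimator

Let $\widehat\beta_n$ be the GLS slope using $K_n$. Let $Q_n=\min_\ell\|K_n^{-1/2}(X_n-W_n\ell)\|^2$, and let $\widehat\sigma_n^2$ be the weighted residual sum of squares divided by $N-q-1$. The usual $t$-statistic is

$$\tau_n=\sqrt{Q_n}\,(\widehat\beta_n-\beta)/\widehat\sigma_n.$$

Probabilities refer to the joint law of $(X,\varepsilon)$. We write $Z_n\asymp_pc_n$ if both $Z_n/c_n$ and $c_n/Z_n$ are bounded in probability. Positive constants $c,C$ do not depend on $n$, and inequalities are asserted for large $n$. Regularity condition 2.1 and Assumption 2.3 are maintained throughout.

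### 3.2 Four propositions

**Proposition 1** (Relative variances follow a power law). *Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $K_n^{-1}\Sigma_n$.*

*(a) If $\alpha\le0$, then $cK_n\preceq\Sigma_n\preceq CK_n$.*

*(b) If $\alpha>0$, then $\lambda_j\le C(N/j)^\alpha$ for all $j$. Under Assumption 2.2, also $\lambda_j\ge c(N/j)^\alpha$ for $j\le cN$.*

*Proof:* Appendix B.2.

On irregular maps, the bound $\Sigma_n\preceq CK_n$ that underlies Engh's consistency theorem thus holds exactly when $\nu\le r-d/2$. The next result describes what happens when it fails.

**Proposition 2** (Exact orders of the error and the $t$-statistic). *Let $\alpha>0$ and let Assumption 2.2 hold. Put $\zeta_N(t)=\sum_{j\le N}j^{-t}$ and $\alpha_X^+=\max(\alpha_X,0)$. Then*

$$|\widehat\beta_n-\beta|\asymp_p N^{(\alpha_X-\alpha_X^+)/2}\,\frac{\zeta_N(\alpha_X^++\alpha)^{1/2}}{\zeta_N(\alpha_X^+)},\qquad \tau_n^2\asymp_p\frac{N\,\zeta_N(\alpha_X^++\alpha)}{\zeta_N(\alpha_X^+)\,\zeta_N(\alpha)}.\tag{2}$$

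*In particular, $\widehat\beta_n$ is consistent if and only if $\nu_X\le r$. Also, $|\tau_n|\to\infty$ in probability if and only if $\alpha_X>0$ and $\alpha_X+\alpha\ge1$.*

*If moreover $\alpha<1/2$ and the covariance of $X$ is proportional to $\kappa$, then*

$$\frac{\tau_n}{\sqrt{V_n}}\Rightarrow\mathcal N(0,1),\qquad V_n=\frac{N\sum_j\lambda_j^2}{(\sum_j\lambda_j)^2},\qquad\liminf_nV_n>1.\tag{3}$$

*Proof:* Appendix B.4.

For $\nu_X=\nu$, (2) gives five regimes.

| Smoothness | Order of the error | Order of $\tau_n$ |
|---|---|---|
| $r-d/2<\nu<r-d/4$ | $N^{-1/2}$ | $1$ |
| $\nu=r-d/4$ | $\sqrt{(\log N)/N}$ | $\sqrt{\log N}$ |
| $r-d/4<\nu<r$ | $N^{-2(r-\nu)/d}$ | $N^{1/2-2(r-\nu)/d}$ |
| $\nu=r$ | $1/\log N$ | $\sqrt N/\log N$ |
| $\nu>r$ | $1$ | $\sqrt N$ |

The reported standard error has order $N^{-1/2}$ in every row, so its rate gives no warning. By (3), the interval undercovers even in the first row when treatment and error share a kernel.

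**Proposition 3** (The limit is a regression of derivatives). *Let $\alpha>0$, let Assumption 2.2 hold, and let any controls be polynomials of degree less than $r$. Every subsequence has a further subsequence along which the following statements hold.*

*(a) If $\nu_X>r$ and $\nu>r$, then almost surely*

$$\widehat\beta_n\longrightarrow\frac{\int_T(D^rX)'M\,D^rY\,dz}{\int_T(D^rX)'M\,D^rX\,dz}\ne\beta.$$

*Here $M$ is a bounded, nonzero field of nonnegative definite matrices that depends only on the maps and $\kappa$.*

*(b) If $0<\alpha_X\le1<\alpha_X+\alpha$, then $c_n(\widehat\beta_n-\beta)$ converges in probability for some constants $c_n\asymp\zeta_N(\alpha_X)$. When $m=0$, the limit has the law of $\sum_j\sigma_j\xi_j\tilde\xi_j$, with independent standard normals and $0<\sum_j\sigma_j^2<\infty$. This law is not Gaussian.*

*Proof:* Appendix B.5.

Part (b) asserts convergence in probability. The leading error is a feature of the realized surfaces, and finer maps along the subsequence only rescale it.

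One might hope to recover the lost rate with a nugget or a different working smoothness. The last result limits all such repairs when their tuning is nonrandom.

**Proposition 4** (The best rate without within-region information). *Let $\nu_X=\nu>r-d/4$, and put $k_*=N^{r/(\nu+d/4)}$, so that $k_*=o(N)$.*

*(a) Let $q=0$, and let $\Omega_n\ne0$ be any nonrandom nonnegative definite matrices. There are measures $\tilde\mu_n$ with $1/2\le d\tilde\mu_n/d\mu\le3/2$ that preserve the mass of every region, and its centroid if $r=2$, with the following property. When averages are taken under $\tilde\mu_n$,*

$$\left|\frac{X_n'\Omega_nY_n}{X_n'\Omega_nX_n}-\beta\right|\asymp_p\epsilon_n\qquad\text{for constants }\epsilon_n\ge c\,k_*^{-1/2}.$$

*(b) Let $(\theta_j,v_j)$, $j\le k$, be the $k$ largest eigenvalues of $K_n$ with orthonormal eigenvectors, and let $U$ have rows $\theta_j^{-1/2}v_j'$. For any $q$, regress $UY_n$ on $UX_n$ and $UW_n$ by ordinary least squares. If $k\to\infty$ and $k=O(k_*)$, the absolute slope error is $\asymp_pk^{-1/2}$. If also $k=o(k_*)$, the classical $t$-statistic of this $k$-observation regression converges in distribution to $\mathcal N(0,1)$.*

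*Proof:* Appendix B.6.

The weights in (b) use only the points, and the conclusion holds on every sequence of maps satisfying Regularity condition 2.1. The rate $k_*^{-1/2}$ in (a) is therefore sharp.

## 4 Common kernels on planar maps

For $d=2$ and $\nu_X=\nu$, the error of point-based GLS on an irregular map has the following orders. Coverage tends to zero in every entry except the two root-$N$ entries, which follow from Proposition 1(a) and Lemma B.4.

| | $\nu=1/2$ | $\nu=1$ | $\nu=3/2$ | $\nu=2$ | $\nu=5/2$ |
|---|---|---|---|---|---|
| Interior points | $\sqrt{(\log N)/N}$ | $1/\log N$ | $1$ | $1$ | $1$ |
| Centroids | $N^{-1/2}$ | $N^{-1/2}$ | $\sqrt{(\log N)/N}$ | $1/\log N$ | $1$ |

Engh's simulation uses interior points and $\nu=1$. It draws its data from a point model with a nugget, so the table does not contradict its findings. On true averages without a nugget, the same choices give the rate $1/\log N$. Proposition 4(b) improves this to $N^{-1/3}$, and moving the points to the centroids restores $N^{-1/2}$.

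Evenly spaced points are no protection. Cut the unit square into rows of height $h$ and columns of alternating widths $2h/3$ and $4h/3$. The centroids form an exact square lattice, but Assumption 2.2 holds. Only one coordinate of $a_R$ varies, and for $\nu>2$ the limit in Proposition 3(a) is a weighted regression of $\partial_1^2Y$ on $\partial_1^2X$.

## 5 Conclusion

For smooth surfaces, integrating the kernel over regions changes the first-order behavior of infill GLS. When the integrals are unavailable, centroids tolerate one more order of smoothness than other points, and a regression on leading principal components gives valid inference at a slower rate. These results concern regions of comparable size, a given kernel, and data without measurement noise. Whether an estimator with data-dependent weights can beat $k_*^{-1/2}$ is left open.

## Appendix A. Notation

| Symbol | Meaning |
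|---|---|
| $s,\ s_X$ | $\nu+d/2$ and $\nu_X+d/2$; thus $\alpha=2(s-r)/d$ |
| $\Vert f\Vert_t$ | Norm of $H^t=H^t(\mathbb R^d)$ |
| $f_p,\ \Delta f$ | The vector $(f(p_R))_R$, and the difference $f_n-f_p$ |
| $\lvert v\rvert_N^2$ | $N^{-1}\sum_R\lvert v_R\rvert^2$ |
| $\langle v,w\rangle_K$ | $h^{2s}v'K_n^{-1}w$, with norm $\Vert v\Vert_K$ |
| $Af$ | $h^{s-r}K_n^{-1/2}f_n$, so that $\Vert Af\Vert=h^{-r}\Vert f_n\Vert_K$ |
| $A_t$ | $A$ as an operator from $H^t$ to $\mathbb R^N$ |
| $f^-,\ f^+$ | Parts of $f$ with frequencies at most $1/h$ and above $1/h$ |
| $\chi$ | A fixed function in $C_c^\infty$ equal to one near $T$ |
| $\sigma_j(\cdot)$ | The $j$th largest singular value |

## Appendix B. Proofs of the four propositions

Rescale so that $\sigma=1$. The reproducing kernel spaces of $u$ and $X$ are $H^s$ and $H^{s_X}$ with equivalent norms, and we use those norms for the respective fields. Then $Au$ and $AX$ have covariances $A_sA_s^*$ and $A_{s_X}A_{s_X}^*$. Equivalent norms change singular values by bounded factors. Allowing complex-valued functions does not change them.

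### B.1 Sobolev estimates

Let $\mathcal Iv$ be the combination of the functions $\kappa(\cdot-p_R)$ that takes the values $v$ at the points. It is the interpolant of least $H^s$ norm, and

$$\|\mathcal Iv\|_s^2=v'K_n^{-1}v,\qquad\langle f,\mathcal Iv\rangle_s=f_p'K_n^{-1}v.\tag{4}$$

For fixed $L$, the balls $B(p_R,Lh)$ have bounded overlap. Rescaling by $h$ and applying the Sobolev embedding on each ball gives

$$\frac1N\sum_R\sup_{B(p_R,Lh)}|f|^2\le C_L\bigl(\|f\|_0^2+h^{2s}\|f\|_s^2\bigr).\tag{5}$$

For smooth $\psi$ supported inside $B(0,1/\Lambda)$ and any $t\ge0$,

$$\Bigl\|\sum_Rv_R\,\psi\bigl((\cdot-p_R)/h\bigr)\Bigr\|_t\le Ch^{-t}|v|_N.\tag{6}$$

This follows from disjointness of the supports for integer $t$, and then by interpolation. Taking $\psi\ge0$ with $\psi(0)=1$, we can prescribe either $f_p=v$ or $f_n=v$ with $\|f\|_t\le Ch^{-t}|v|_N$. Together with (4) and Jensen's inequality, this yields

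$$\|v\|_K\le C|v|_N,\qquad\|f_p\|_K\le h^s\|f\|_s,\qquad|f_n|_N\le C\|f\|_0.\tag{7}$$

Since $\Delta$ annihilates polynomials of degree less than $r$, Taylor's theorem and (5) applied to $D^rf$ give

$$|\Delta f|_N\le Ch^r\bigl(\|f\|_r+h^s\|f\|_{r+s}\bigr).\tag{8}$$

We have $\|f^-\|_{t'}\le Ch^{t-t'}\|f^-\|_t$ for $t'\ge t$, and $\|f^+\|_0\le Ch^t\|f\|_t$. Applying (8) to $f^-$ and (5) to $f^+$,

$$|\Delta f^-|_N\le Ch^r\|f^-\|_r,\qquad|\Delta f^+|_N\le Ch^s\|f\|_s.\tag{9}$$

If $s>r$, then (7), (9), and the decomposition $f_n=f^-_p+\Delta f^-+f_n^+$ give

$$\|Af\|\le Ch^{t-r}\|f\|_t\qquad(0\le t\le r).\tag{10}$$

Finally, $Af=A(\chi f)$ and $\Delta f=\Delta(\chi f)$. Truncating the Fourier series of $\chi f$ on a large cube gives the standard bound

$$\sigma_j\bigl(f\mapsto\chi f:\ H^t\to H^r\bigr)\le Cj^{-(t-r)/d}\qquad(t\ge r).\tag{11}$$

### B.2 The spectrum on an irregular map

**Lemma B.1** (Oscillating vectors have large working norm). *For every $\eta>0$ there is $c>0$ such that, for large $n$, the conditions $\max_R|v_R|\le1$ and $\operatorname{osc}(v)\ge\eta$ imply $\|v\|_K\ge c$.*

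*Proof.* Put $f=\mathcal Iv$ and $\ell=\lceil s\rceil$, and fix a large $L$. Let $\pi_R$ be the Taylor polynomial of $f^-$ at $p_R$ of degree $\ell-1$. Put $\rho_R=\sup_{B(p_R,Lh)}|f-\pi_R|$. Applying (5) to $f^+$ and $D^\ell f^-$ gives

$$|\rho|_N\le C_Lh^s\|f\|_s=C_L\|v\|_K.$$

Suppose $B(p_R,Lh)\subset T$, and let $b_R$ be the supremum of $|\pi_R|$ on this ball. By scaling and equivalence of norms on polynomials, $|\nabla\pi_R|\le Cb_R/(Lh)$ there, with $C$ independent of $L$. Every point of the ball is within $2\Lambda h$ of some $p_S$ in the ball, and $|\pi_R(p_S)|\le1+\rho_R$. Hence $b_R\le1+\rho_R+Cb_R/L$, so $b_R\le2(1+\rho_R)$ for large $L$. Every neighbor $S$ of $R$ therefore satisfies

$$|v_R-v_S|\le2\rho_R+C(1+\rho_R)/L.$$

Each region has boundedly many neighbors. The proportion of balls not contained in $T$ tends to zero, because $\partial T$ is null. Thus, uniformly in $v$,

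$$\operatorname{osc}(v)\le C/L+C_L\|v\|_K+o(1).$$

Choose $L$ with $C/L<\eta/2$. ∎

**Lemma B.2** (Subspaces on which $A$ is large). *Let $s>r$ and let Assumption 2.2 hold. For each $j\le cN$ there is a $j$-dimensional space $E_j\subset C_c^\infty$ such that*

$$\|f\|_t\le C_t\,j^{(t-r)/d}\|Af\|\qquad(f\in E_j,\ t\ge0).$$

*Proof.* For a unit vector $\vartheta$, put $a(\vartheta)_R=a_R'\vartheta^{\otimes r}$. The tensors $a_R$ are symmetric, so the spherical average of $\operatorname{osc}(a(\vartheta))^2$ is at least $c\operatorname{osc}(a)^2$. Also $\operatorname{osc}(a(\vartheta))$ is Lipschitz in $\vartheta$, uniformly in $n$. It therefore exceeds a fixed $\eta>0$ on a spherical cap of fixed radius. For $J$ above a fixed $J_0$, at least $cJ^d$ vectors $\omega\in\mathbb Z^d$ have $J/2\le|\omega|\le J$ and direction $\vartheta$ in this cap.

Let $\phi_\omega(z)=\chi(z)e^{i\omega'z}$, and suppose $Jh\le\delta$. For these $\omega$, Taylor's theorem gives, entry by entry,

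$$\Delta\phi_\omega=(ih|\omega|)^rv+O\bigl((hJ)^{r+1}\bigr),\qquad v_R=a(\vartheta)_R\,e^{i\omega'p_R}.$$

The entries of $v$ are bounded and $\operatorname{osc}(v)\ge\eta-C\delta$. Lemma B.1 gives $\|v\|_K\ge c$, uniformly for small $\delta$. By (7), $\|(\phi_\omega)_p\|_K\le C(hJ)^s$. Hence, once $\delta$ is fixed small enough,

$$\|A\phi_\omega\|\ge J^r(c-C\delta-C\delta^{s-r})\ge cJ^r/2.$$

Define $Fb=\sum_{|\omega|\le J}b_\omega\phi_\omega$. Parseval's identity gives $\|Fb\|_t\le C_tJ^t\|b\|$. The matrix $AF$ has at most $CJ^d$ columns and, by (10), operator norm at most $CJ^r$. Its squared Hilbert–Schmidt norm is at least $cJ^{2r+d}$. So at least $c'J^d$ of its singular values exceed $c'J^r$.

On the span of the corresponding right singular vectors, $\|Fb\|_t\le C_tJ^{t-r}\|AFb\|$. Take $J=C_1j^{1/d}$ with $C_1$ large. The requirement $Jh\le\delta$ then holds for $j\le cN$. ∎

**Lemma B.3** (Singular values). *Let $s>r$, fix $t\ge0$, and put $w_j(t)=\max\{j^{-2(t-r)/d},N^{-2(t-r)/d}\}$. For $j\le N$,*

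$$\sigma_j(A_t)^2\le Cw_j(t),\qquad\sigma_j(A_t^*A_s)^2\le Cw_j(t)w_j(s).$$

*Under Assumption 2.2, the reverse inequalities hold for $j\le cN$, with $c$ in place of $C$.*

*Proof.* The first bound follows from (10) if $t\le r$, and from (10) and (11) if $t>r$. The second follows from

$$\sigma_j(L_1L_2)\le\sigma_{\lceil j/2\rceil}(L_1)\,\sigma_{\lceil j/2\rceil}(L_2).\tag{12}$$

Lemma B.2 and the min–max principle give $\sigma_j(A_t)\ge cj^{-(t-r)/d}$ for $j\le cN$. This is the first reverse inequality when $t\ge r$. When $t<r$, use $\sigma_j\ge\sigma_{\lfloor cN\rfloor}$.

For the product, take $f\in E_j$ with $\|Af\|=1$, so that $\|f\|_s\le Cw_j(s)^{-1/2}$. It suffices to find $g$ with

$$|\langle Ag,Af\rangle|\ge\tfrac12,\qquad\|g\|_t\le Cw_j(t)^{-1/2}.$$

If $t\ge r$, take $g=f$. If $t<r$, use (6) to choose $g$ with $g_n=\Delta f$. By (8) and Lemma B.2, $\|g\|_t\le Ch^{r-t}$, as required. Moreover,

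$$\|Af-Ag\|=h^{-r}\|f_p\|_K\le h^{s-r}\|f\|_s\le C(j/N)^{\alpha/2},$$

which is at most $1/2$ after decreasing $c$. ∎

*Proof of Proposition 1.* Part (b) follows from Lemma B.3, since $K_n^{-1/2}\Sigma_nK_n^{-1/2}=N^\alpha A_sA_s^*$.

For (a), note that $v'\Sigma_nv$ and $v'K_nv$ are the suprema of $(v'f_n)^2$ and $(v'f_p)^2$ over $\|f\|_s\le1$. When $s\le r$, (9) gives $|\Delta f|_N\le Ch^s\|f\|_s$. Adding a function of the form (6) to $f$, we obtain $g$ with $g_p=f_n$ and $\|g\|_s\le C\|f\|_s$. Hence $\Sigma_n\preceq CK_n$. Arranging instead that $g_n=f_p$ gives $K_n\preceq C\Sigma_n$. ∎

### B.3 Gaussian estimates

A nonzero centered Gaussian vector $Z$ satisfies

$$\Pr\bigl(\|Z\|^2\le\epsilon\,\mathbb E\|Z\|^2\bigr)\le2\sqrt\epsilon.\tag{13}$$

To see this, normalize $\mathbb E\|Z\|^2=1$, note that $\mathbb E\exp(-t\|Z\|^2)\le(1+2t)^{-1/2}$, and take $t=1/(2\epsilon)$. With Markov's inequality, this shows that $\|Z_n\|^2\asymp_p\mathbb E\|Z_n\|^2$ for any sequence of such vectors.

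By the Cameron–Martin theorem, applied conditionally on $X$, the law of $(X,\varepsilon)$ is absolutely continuous with respect to its law when $m=0$. Statements about $\asymp_p$ and convergence in probability therefore need only be proved for $m=0$.

Write $P_x$ for the projection onto the orthogonal complement of a vector $x$.

**Lemma B.4** (Equal smoothness). *Let $\nu_X=\nu$. For nonrandom matrices $U_n\ne0$, put $x=U_nX_n$, $e=U_n\varepsilon_n$, and $G=U_n\Sigma_nU_n'$. Then*

$$x'x\asymp_p\operatorname{tr}G,\qquad\frac{|x'e|}{x'x}\asymp_p\frac{\|G\|_{\rm HS}}{\operatorname{tr}G}.$$

*If $\|G\|_{\rm op}/\|G\|_{\rm HS}\to0$, then $x'e/\sqrt{x'Gx}\Rightarrow\mathcal N(0,1)$, and $\|P_xe\|^2/\operatorname{tr}G\to1$ in probability.*

*Proof.* The two spectral densities are comparable, so $cG\preceq\operatorname{Cov}(x)\preceq CG$. By (13), $x'x\asymp_p\operatorname{tr}G$ and $x'Gx\asymp_p\|G\|_{\rm HS}^2$. Given $X$, the variable $x'U_nu_n/\sqrt{x'Gx}$ is standard normal. This proves the orders for $m=0$, and hence in general.

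For the normal limit, write $x'U_nf_n/\sqrt{x'Gx}=\langle g_n,f\rangle_s$, where $g_n$ is a random unit vector of $H^s$. For fixed $f$,

$$\mathbb E(x'U_nf_n)^2\le C\|G\|_{\rm op}^2\|f\|_s^2,$$

so $\langle g_n,f\rangle_s\to0$ in probability. Expanding $m$ in an orthonormal basis and truncating gives $\langle g_n,m\rangle_s\to0$ in probability. This proves the normal limit.

Finally, $\|G\|_{\rm HS}^2\le\|G\|_{\rm op}\operatorname{tr}G$ and $\|G\|_{\rm op}=o(\operatorname{tr}G)$. Chebyshev's inequality gives $\|U_nu_n\|^2/\operatorname{tr}G\to1$. Both $\|U_nm_n\|^2$ and $(x'e)^2/x'x$ are $O_p(\|G\|_{\rm op})$, which proves the last claim. ∎

### B.4 Exact orders

*Proof of Proposition 2.* Let $P$ project onto the orthogonal complement of the columns of $K_n^{-1/2}W_n$. Put $x=PAX$ and $e=PA\varepsilon$. Then

$$\widehat\beta_n-\beta=\frac{x'e}{x'x},\qquad\tau_n=\frac{\sqrt{N-q-1}\;x'e}{\|x\|\,\|P_xe\|}.\tag{14}$$

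For (2), take $m=0$. The vectors $x$ and $e$ are then independent and Gaussian, with covariances $G_X$ and $G$, say. A perturbation $L_2$ of rank at most $l$ satisfies $\sigma_j(L_1-L_2)\ge\sigma_{j+l}(L_1)$. We use Lemma B.3 with this inequality for lower bounds, and with (12) for upper bounds. Uniformly in $x$,

$$\begin{aligned}
\operatorname{tr}G_X&=\|PA_{s_X}\|_{\rm HS}^2\asymp N^{\alpha_X^+-\alpha_X}\zeta_N(\alpha_X^+),\\
\operatorname{tr}(G_XG)&=\|A_{s_X}^*PA_s\|_{\rm HS}^2\asymp N^{\alpha_X^+-\alpha_X}\zeta_N(\alpha_X^++\alpha),\\
\operatorname{tr}(P_xG)&=\|P_xPA_s\|_{\rm HS}^2\asymp\zeta_N(\alpha).
\end{aligned}\tag{15}$$

Here restricting a sum of $j^{-t}$ to $q+1<j\le cN$ does not change its order.

By (13), the three lines give the orders in probability of $x'x$, $x'Gx$, and $\|P_xe\|^2$. Given $x$, the variable $x'e$ is $\mathcal N(0,x'Gx)$. Substitution in (14) proves (2). The two equivalences follow because $\zeta_N(t)$ has order $N^{1-t}$, $\log N$, or $1$ according as $t<1$, $t=1$, or $t>1$.

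For (3), allow any $m$, and take $x,e,G$ as in Lemma B.4 with $U_n=PK_n^{-1/2}$. By Proposition 1, $\sum\lambda_j\asymp\sum\lambda_j^2\asymp N$ and $\lambda_1^2=o(N)$. Interlacing gives $\operatorname{tr}G\sim\sum\lambda_j$ and $\operatorname{tr}G^2\sim\sum\lambda_j^2$, so the second part of that lemma applies. Since $\operatorname{Cov}(x)$ is proportional to $G$, Chebyshev's inequality gives

$$\frac{x'Gx}{x'x}=\frac{\operatorname{tr}G^2}{\operatorname{tr}G}\,\{1+o_p(1)\}.$$

Now (14) yields the normal limit.

Lastly, $V_n-1=N^{-1}\sum_j(\lambda_j/\bar\lambda-1)^2$, where the mean eigenvalue $\bar\lambda$ is bounded. By Proposition 1(b), $\lambda_j\ge2\bar\lambda$ for all $j\le\delta N$, with a fixed $\delta>0$. Hence $\liminf V_n\ge1+\delta$. ∎

### B.5 The limiting regression

*Proof of Proposition 3.* Products of regional vectors are taken entry by entry.

*Interpolants of small vectors.* Suppose $\|\mathcal Iv\|_s$ is bounded and $\max_R|v_R|\to0$. Then $\mathcal Iv\to0$ weakly in $H^s$. Indeed, bounded subsets of $H^s$ are equicontinuous, so any weak limit point vanishes on $T$. It is therefore orthogonal to the closed span of $\{\kappa(\cdot-z):z\in T\}$, to which it also belongs.

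*The working inner product is asymptotically local.* Let $v,w$ have uniformly bounded entries, and let $\phi\in C_c^\infty$ be real. Put $f=h^s\mathcal Iv$ and $g=h^s\mathcal Iw$. Both tend weakly to zero, by (7) and the previous paragraph. By (4),

$$\langle\phi_pv,w\rangle_K-\langle v,\phi_pw\rangle_K=\langle\phi f,g\rangle_s-\langle f,\phi g\rangle_s.\tag{16}$$

Let $\Psi(\omega)=(b^2+|\omega|^2)^s$, and identify $H^s$ with $L^2$ through $f\mapsto\Psi^{1/2}\hat f$. Up to a constant, the form on the right has kernel

$$\frac{\Psi(\omega)-\Psi(\tilde\omega)}{\sqrt{\Psi(\omega)\Psi(\tilde\omega)}}\;\hat\phi(\omega-\tilde\omega).$$

By the mean value theorem and the rapid decay of $\hat\phi$, its modulus is at most $C(1+|\omega|)^{-1}(1+|\omega-\tilde\omega|)^{-d-1}$. The part with $|\omega|\le L$ is Hilbert–Schmidt. The rest has operator norm $O(1/L)$, by Young's inequality. The form is thus compact, and (16) tends to zero.

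*Construction of $M$.* Let $a^i$ be the vector of $i$th coordinates of the $a_R$. By (7),

$$|\langle\phi_pa^i,a^j\rangle_K|\le C|\phi_p|_N.$$

For continuous $\phi$, we have $|\phi_p|_N\le\sup_T|\phi|$ and $\limsup|\phi_p|_N\le C\|\phi\|_{L^2(T)}$. By weak-$*$ compactness, along a subsequence these functionals converge to $\int_T\phi M_{ij}\,dz$, with $M_{ij}\in L^2(T)$. Since (16) vanishes in the limit,

$$\langle\phi_pa^i,\psi_pa^j\rangle_K\longrightarrow\int_T\phi\psi M_{ij}\,dz\qquad(\phi,\psi\in C_c^\infty).$$

Together with (7), this shows that $M$ is symmetric, nonnegative definite, and bounded almost everywhere. By Lemma B.1, $\int_T\operatorname{tr}M=\lim\sum_i\|a^i\|_K^2>0$.

For $f\in C_c^\infty$, (1) and (7) give

$$\Bigl\|h^{-r}f_n-\sum_i(D_i^rf)_p\,a^i\Bigr\|_K=O(h^{s-r}+h).$$

Hence $\langle Af,Ag\rangle\to\mathcal B(f,g):=\int_T(D^rf)'M\,D^rg\,dz$ for $f,g\in C_c^\infty$.

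*Controls.* A polynomial $\pi$ of degree less than $r$ has $\pi_n=\pi_p$. For $f\in C_c^\infty$, (4), (10), and the first paragraph give

$$(Af)'K_n^{-1/2}\pi_n=\langle h^{s-r}\mathcal If_n,\chi\pi\rangle_s\longrightarrow0.$$

Also $\|K_n^{-1/2}\pi_n\|^2\ge\max_R\pi(p_R)^2/\kappa(0)$. So the smallest eigenvalue of $W_n'K_n^{-1}W_n$ stays away from zero, and $\|Af-PAf\|\to0$. By density and (10),

$$\langle PAf,PAg\rangle\longrightarrow\mathcal B(f,g)\qquad(f,g\in H^r).\tag{17}$$

*Part (a).* If $\nu_X,\nu>r$, then $\chi X$ and $\chi\varepsilon$ lie in $H^r$ almost surely. With $x,e$ as in (14), (17) gives $x'x\to\mathcal B(X,X)$ and $x'e\to\mathcal B(X,\varepsilon)$. Appendix B.4 shows that $x'x\asymp_p1$ and $|x'e|\asymp_p1$, so both limits are almost surely nonzero. Since $D^rW=0$, part (a) follows.

*Part (b).* Take $m=0$ and put $L_n=A_{s_X}^*PA_s$. By (10) and (17), the operators $A_r^*PA_r$ are uniformly bounded and converge weakly. By (11), $L_n$ is obtained by composing them on both sides with fixed compact operators. Thus $L_n$ converges in operator norm to some $L_\infty$.

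By (12), $\sigma_j(L_n)^2\le Cj^{-\alpha_X-\alpha}$, which is summable. The convergence therefore holds in Hilbert–Schmidt norm. By (15), $L_\infty\ne0$.

Expand $X=\sum_i\xi_if_i$ and $u=\sum_j\tilde\xi_jg_j$ in orthonormal bases of their reproducing kernel spaces. Then

$$x'e=\sum_{i,j}\xi_i\tilde\xi_j\langle f_i,L_ng_j\rangle$$

converges in mean square. The limit has the stated law with $\sigma_j=\sigma_j(L_\infty)$, and its fourth cumulant is $6\sum_j\sigma_j^4>0$. Put $c_n=\operatorname{tr}G_X$. Since $c_n\to\infty$ while $\|G_X\|_{\rm op}$ is bounded, $x'x/c_n\to1$ in probability. ∎

### B.6 The best attainable rate

*Proof of Proposition 4(a).* Put $U=\Omega_n^{1/2}$. Let $v$ maximize $\|Uv\|$ over $[-1,1]^N$, and call the maximum $\Gamma$. Let $\psi=\partial_1^r\psi_0$, where $\psi_0$ is smooth, is supported inside $B(0,1/\Lambda)$, and has nonzero integral. Define

$$d\mu^\pm=d\mu\pm\delta\sum_Rv_R\,N\mu(R)\,\psi\bigl((z-p_R)/h\bigr)\,dz.$$

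Since $N\mu(R)\le C$, the density bounds hold for a small fixed $\delta$. The moments of $\psi$ of order less than $r$ vanish. So masses are preserved, as are centroids when $r=2$.

The perturbation changes the averages of $f_0(z)=\chi(z)z_1^r$ by $\pm c_1h^rv$, with a fixed $c_1\ne0$. For one of the two signs, therefore, $\|U(f_0)_n\|\ge|c_1|h^r\Gamma$. Let $\tilde\mu_n$ be that measure, and take all averages under it. The matrix $G=U\Sigma_nU$ equals $LL^*$, where $L$ is the operator $f\mapsto Uf_n$ on $H^s$. Thus

$$\|G\|_{\rm HS}\ge\|G\|_{\rm op}\ge c\,h^{2r}\Gamma^2.\tag{18}$$

Next expand $\chi f$ in a Fourier series on a large cube. Its coefficients satisfy $\sum_\omega(1+|\omega|)^{2s}|\hat f_\omega|^2\le C\|f\|_s^2$. The regional averages of $e^{i\omega'z}$ have modulus at most one, so their image under $U$ has squared norm at most $2\Gamma^2$.

The frequencies $|\omega|\le J$ contribute to $L$ an operator of rank at most $CJ^d$. The rest contribute an operator whose squared Hilbert–Schmidt norm is at most

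$$C\Gamma^2\sum_{|\omega|>J}|\omega|^{-2s}\le C\Gamma^2J^{-2\nu}.$$

This bounds the sum of the eigenvalues of $G$ after the first $CJ^d$. Applying Cauchy–Schwarz to the leading eigenvalues, and then (18),

$$\operatorname{tr}G\le CJ^{d/2}\|G\|_{\rm HS}+C\Gamma^2J^{-2\nu}\le C\bigl(J^{d/2}+h^{-2r}J^{-2\nu}\bigr)\|G\|_{\rm HS}.$$

For $J^d=k_*$, both terms in parentheses equal $k_*^{1/2}$. Lemma B.4 completes the proof. ∎

*Proof of Proposition 4(b).* We first show that $\theta_k\ge cNk^{-2s/d}$. Place $k$ disjoint balls of radius comparable to $k^{-1/d}$ inside $T$. On each, put a rescaled smooth bump equal to one on the concentric ball of half the radius. As $k=o(N)$, each smaller ball contains at least $cN/k$ of the points.

A combination $f$ of these bumps with coefficient vector $b$ has $\|f_p\|^2\ge c(N/k)\|b\|^2$. As in (6), it also has $\|f\|_s^2\le Ck^{2s/d-1}\|b\|^2$. By (4), we get $v'K_n^{-1}v\le CN^{-1}k^{2s/d}\|v\|^2$ on a $k$-dimensional subspace, which proves the bound on $\theta_k$.

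On $H^s$, write $Uf_n=Ff+Ef$, where $Ff=Uf_p$ and $Ef=U\Delta f$. Then $FF^*=UK_nU'=I_k$. By (9) and the bound on $\theta_k$,

$$\|Ef\|\le Ck^{s/d}\bigl(h^r\|\chi f\|_r+h^s\|f\|_s\bigr).$$

Since $h^s=h^rN^{-\alpha/2}$, (11) gives

$$\sigma_j(E)^2\le C\eta\,j^{-\alpha}\quad(j\le k),\qquad\eta=h^{2r}k^{2s/d}=\sqrt k\,(k/k_*)^{2s/d-1/2}.$$

Here $\alpha>1/2$ and $\eta=O(\sqrt k)$. Hence $\|E\|_{\rm HS}^2=o(k)$ and $\|EE^*\|_{\rm HS}\le C\eta$.

Let $P$ now project onto the orthogonal complement of the columns of $UW_n$. Apply Lemma B.4 with $U_n=PU$, so that $G=P(F+E)(F+E)^*P$. The preceding bounds give

$$\operatorname{tr}G=k+o(k),\qquad\|G-P\|_{\rm HS}\le2\|E\|_{\rm HS}+\|EE^*\|_{\rm HS}\le o(\sqrt k)+C\eta.$$

Thus $\|G\|_{\rm HS}\asymp\sqrt k$, and the slope error has order $k^{-1/2}$.

If $k=o(k_*)$, then $\|G-P\|_{\rm HS}=o(\sqrt k)$. So $\|G\|_{\rm op}=o(\sqrt k)$, and the second part of Lemma B.4 applies. Moreover,

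$$\mathbb E\,|x'Gx-x'x|\le\|G-P\|_{\rm HS}\,\|\operatorname{Cov}(x)\|_{\rm HS}=o(k).$$

Therefore $x'Gx/x'x\to1$ and $\|P_xe\|^2/k\to1$ in probability. Slutsky's theorem gives the standard normal limit of the $t$-statistic. ∎
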